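# Matching without mixing: The anonymization time of graphs under interacting Markovian error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a Markov chain must perturb a graph before its vertices can no longer be matched to those of the original. The noise is the continuous-time Glauber dynamics, started in equilibrium, of a dense exponential random graph model with fixed parameters and a fixed number of observed communities. Both the edges and the noise are dependent, and the mixing time can be exponential. We show that the anonymization time, measured in expected updates, nevertheless lies in a polynomial window. For every such model, the matching can be recovered exactly up to $\frac14n^2(\log n-\log\log n-\log 4-\varepsilon)$ updates. After $n^{3-\gamma}$ updates, where $\gamma>0$ depends on the model, no estimator recovers a positive fraction of it. Neither the lower threshold nor the exponent 3 can be improved. In every ferromagnetic model with one community, including the critical ones, recovery drops from exact to negligible at the lower threshold. For every $\varepsilon>0$, some model with several communities remains exactly matchable for $n^{3-\varepsilon}$ updates.

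## 1 Introduction

Social, biological and communication networks are often observed more than once. When vertex labels are lost or withheld between observations, one tries to restore them by graph matching. The network changes in the meantime, so it is natural to ask how long its vertices remain identifiable.

The limits of matching are well understood when distinct vertex pairs are independent [8, 12, 22]. For Erdős–Rényi graphs of constant density with edge correlation $\rho$, the threshold is $n\rho^2=4\log n$ [22]. Sharp results are also known for block models [18]. For dense geometric graphs of sufficiently high dimension, the threshold was recently found up to constant factors [13].

Li, Levin, Zhao and Lyzinski [15] proposed to generate the noise by a Markov chain and to compare the anonymization time with the mixing time. For their edgelighter walk on an Erdős–Rényi graph, both are $\Theta(n^2\log n)$. In a block model, they showed that one small community can be anonymized before the chain mixes. They conjectured that dependence leaves the critical correlation at order $\sqrt{\log n/n}$. They also suspected that anonymizing the whole graph takes $\Omega(n^2\log n)$ steps, and takes as long as mixing.

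We answer these questions for noise that reacts to the surrounding graph, for instance by closing triangles or favoring vertices of high degree. Our class is the stationary Glauber dynamics of dense exponential random graph models. In this class:

- No interaction anonymizes earlier than independent resampling does (Theorem 1).
- With one community and ferromagnetic interactions, the threshold equals the independent one, constant included, at every temperature (Theorem 2).
- Every model is anonymized in $o(n^3)$ updates, even when mixing takes exponential time (Theorem 3).
- The exponent 3 is optimal when communities are allowed (Theorem 4).

To our knowledge, no matching threshold was previously known for these models.

### 1.1 Notation

Put $N=\binom n2$. A graph on $[n]$ is a vector $x\in\{0,1\}^N$ indexed by vertex pairs. We write $x^e$ for $x$ with coordinate $e$ flipped, and $\partial_ef=f|_{x_e=1}-f|_{x_e=0}$. The symbols $\nabla,\nabla^2$ denote ordinary derivatives, and $|\cdot|$ is the Euclidean norm. We write $\mathsf S$ for Shannon entropy, $\mathsf h$ for binary entropy and $\operatorname{expit}(z)=1/(1+e^{-z})$.

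A measure on a discrete cube has *Poincaré constant* $C$ if $\operatorname{Var}f\le C\sum_i\mathbb E(\partial_if)^2$ for all $f$. On $\mathbb R^D$ the right side is $C\,\mathbb E|\nabla f|^2$. Constants $c,C>0$ may depend on all fixed parameters, but not on $n$. We assume that $n$ is large, and "w.h.p." means with probability $1-o(1)$.

### 1.2 The Graph Matching Problem

For weighted graphs $A,B\in\mathbb R^N$, the graph matching problem (GMP) is to maximize $\sum_eA_eB_{\sigma e}$ over permutations $\sigma$ of $[n]$. Our impossibility results hold for all estimators, and so in particular for the GMP.

### 1.3 Random Graph Models

Fix $K\ge1$. Let $\tau:[n]\to[K]$ be uniformly random among community assignments with given, arbitrary, community sizes. A *pattern* is a finite simple graph $J$ without isolated vertices, with vertex labels in $[K]$. Put

$$\operatorname{inj}(J,x)=\sum_\iota\prod_{ab\in E(J)}x_{\iota(a)\iota(b)},$$

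where $\iota$ ranges over label-preserving injections $V(J)\to[n]$.

**Definition 1.** Fix finitely many patterns $J_i$ and real numbers $\beta_i$. Given $\tau$, the *exponential random graph model* (ERGM) is

$$\mu(x)\propto e^{H(x)},\qquad H(x)=\sum_i\beta_i\,n^{2-|V(J_i)|}\operatorname{inj}(J_i,x).$$

It is *ferromagnetic* if $K=1$ and $\beta_i\ge0$ whenever $J_i$ has at least two edges.

Single-edge patterns give dense Erdős–Rényi graphs and stochastic block models. We regard $\tau$ as part of the graph, so it is observed and is carried along by relabeling.

### 1.4 Markov Error Model

**Definition 2.** Let $G_0\sim\mu$. Each pair $e$ is updated at the times of an independent rate-one Poisson process. If the current graph is $x$, the update makes $e$ an edge with probability

$$q_e(x)=\operatorname{expit}(\partial_eH(x))$$

and a non-edge otherwise. The graph at time $t$ is $G_t$.

This chain is stationary and reversible, and it makes $Nt$ updates by time $t$ on average. It is an interacting version of the global edgelighter in the appendix of [15]. The chains in [15] that are driven by a walker are not special cases of it.

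## 2 Mixing and Matching

An observer knows the model and $t$. The observer sees $G_0$ and the relabeled graph $\pi G_t$, where $\pi$ is an independent uniform permutation, and outputs a possibly randomized estimate $\hat\pi$.

**Definition 3.** The chain is *exactly matchable* at time $t=t(n)$ if some estimator has $\hat\pi=\pi$ w.h.p. It is *anonymized* at time $t$ if

$$\sup_{\hat\pi}\ \mathbb E\,\#\{u:\hat\pi(u)=\pi(u)\}=o(n).$$

Anonymization in this sense implies the $\beta$-anonymization of [15] for every $\beta<1$. Both properties are monotone in time. Indeed, the dynamics commutes with relabeling, so the observer can turn $\pi G_t$ into a later snapshot by running the chain.

Bhamidi, Bresler and Sly [2] showed that ferromagnetic models mix in $\Theta(n^2\log n)$ updates in the high-temperature regime. In the low-temperature regime they need $e^{\Omega(n)}$ updates.

## 3 A Matching Threshold That Does Not Depend on Temperature

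Define the critical time and the standardized residuals by

$$t_*=\frac12\log\frac{n}{4\log n},\qquad R_e(x)=\frac{x_e-q_e(x)}{\sqrt{q_e(x)(1-q_e(x))}}.$$

**Theorem 1.** For every ERGM and every fixed $\varepsilon>0$, the chain is exactly matchable at all times $t\le t_*-\varepsilon$. At $t=t_*-\varepsilon$, w.h.p. $\pi$ is the unique solution of the GMP for $R(G_0)$ and $R(\pi G_t)$.

The proof is in Appendix A.2. It needs no description of the phases of the model. Centering before matching was studied for independent edges in [17]. Here we center at the conditional mean given all other pairs, and use time reversal to control the motion of that mean.

**Theorem 2.** For every ferromagnetic ERGM and every fixed $\varepsilon>0$, the chain is anonymized at all times $t\ge t_*+\varepsilon$.

A ferromagnetic model therefore passes from exact to negligible recovery at

$$\tfrac14n^2(\log n-\log\log n-\log4)+o(n^2)$$

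updates. This holds at high and low temperature, at critical points, and at phase coexistence.

Theorem 2 is proved in Appendix A.4 from the following comparison, which is proved in Appendix A.3.

**Lemma 1.** Consider a ferromagnetic ERGM and $t\le\log n$. Let $\bar q=N^{-1}\sum_eq_e$, and let $p$ be $\bar q(G_0)$ rounded to a multiple of $1/n$. Let $\mathbb P$ be the law of $(p,G_0,G_t)$. Under $\mathbb Q$, let $p$ have the same law and, given $p$, let the pairs $(G_0(e),G_t(e))$ be i.i.d. with $\operatorname{Bern}(p)$ marginals and correlation $e^{-t}$. Then $\operatorname{KL}(\mathbb P\|\mathbb Q)=O(n)$.

Away from critical parameters, a single ERGM sample has been compared with an Erdős–Rényi graph in Wasserstein distance [19, 21]. Those couplings allow $n^{3/2}$ altered edges, which could encode a permutation. The error in Lemma 1 is smaller than the entropy $\log n!$ of the matching.

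## 4 Anonymization Before Mixing for General Interactions

**Theorem 3.** For every ERGM there is $\gamma>0$ such that the chain is anonymized at all times $t\ge n^{1-\gamma}$.

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is an ERGM with $K=K(\varepsilon)$ equal communities that is exactly matchable at all times $t\le n^{1-\varepsilon}$, as $n\to\infty$ through multiples of $K$. The matching can be computed in polynomial time.

In Theorem 4, identities survive although every pair has been resampled polynomially many times. They are stored in degrees, which move by about $\sqrt{nt}$ in time $t$ and can be spread over a range of length nearly $n$. Theorem 3 says that no ERGM has a more durable form of storage.

Theorem 3 rests on two lemmas. The first says that the law of a late snapshot depends only weakly on any one initial edge. Let $P_t$ be the transition kernel, and put

$$\phi_t(x)=\big(\sqrt{P_t(x,z)}\big)_z,\qquad \mathcal D_u(x)=\sum_{e\ni u}|\partial_e\phi_t(x)|^2 .$$

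**Lemma 2.** For every ERGM and every $t_0\ge4\log n$, there is $t\in[t_0/2,t_0]$ such that $\mathbb E\,\mathcal D_u(G_t)\le C\log n/t_0$ for all $u$.

The second describes the law of one adjacency row given the rest of the graph. Call a multilinear polynomial in $m\le n$ variables *dense* if its degree is bounded and its coefficients of degree $j\ge1$ are $O(n^{1-j})$.

**Lemma 3.** Let $F$ be dense.

(a) There are a constant $D\ge1$ and an $m\times D$ matrix $U$ with entries $O(n^{-1/2})$ such that $\nabla^2F\preceq I+UU^T$ on $[0,1]^m$.

Now let $U$ be any such matrix, with $\frac32I$ allowed in place of $I$. Draw $x\in\{0,1\}^m$ with probability proportional to $e^{F(x)}$, and let $y=U^Tx+\zeta$ with $\zeta$ an independent standard Gaussian vector. Fix $\gamma\in(0,1/4]$. Let $Q$ be a cube of side $\ell=n^{1/2-\gamma}$ within $O(\sqrt n)$ of the origin, and let $\nu_Q$ be the law of $x$ given $y\in Q$.

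(b) There is a mixture representation $\nu_Q=\sum_{j=0}^Lw_j\nu_j$ with $L=O(\log^{D+1}n)$ and $w_0=o(1)$, in which $\nu_1,\dots,\nu_L$ have Poincaré constant $O(\ell^2)$.

(c) Suppose that $A(x,x')$ changes by $O(1/n)$ when any one coordinate is flipped. Then there is a number $a$ such that $\nu_Q^{\otimes2}(|A-a|>Cn^{-\gamma})\le e^{-cn^{1/4}}$.

All constants depend only on $\gamma$ and on the constants in the hypotheses.

The essential feature is that the number of components is much smaller than the number of vertices. Most vertices therefore share a component with many others. By Lemma 2 and the Poincaré inequality, vertices in one component cannot be told apart. The proofs are in Appendices A.5–A.8.

Eldan and Gross [11] approximate ERGMs by mixtures of block models at the macroscopic scale. For Ising models with few large eigenvalues, Koehler, Lee and Vuong [14] give decompositions into rapidly mixing components. Their bound on the number of components is polynomial, with an exponent that grows with the rank, and is too large for our argument. We combine Gaussian smoothing, as in [1, 14], with Yomdin's device of approximating a smooth function by polynomials on small cubes [25].

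## 5 Conclusion and Discussion

For dense ERGM noise, the mixing time does not determine how long vertices remain identifiable. The ferromagnetic mixing time changes from polynomial to exponential while the matching threshold stays fixed. Other interactions can delay anonymization by a factor of almost $n$, and no more.

All our results assume a stationary start and parameters independent of $n$. We do not treat arbitrary initial graphs or sparse models. We also do not know whether Theorem 4 holds with one community, and we make no claim that the estimator of Theorem 1 is efficient.

## Appendix

### A.1 Two concentration estimates

Let $\omega_{ef}=1/n$ if the pairs $e,f$ intersect, and $\omega_{ef}=1/n^2$ otherwise. The polynomial $H$ is multilinear. By counting injections, the absolute coefficients of $\partial_eH$ sum to $O(1)$, and those of $\partial_e\partial_fH$ sum to $O(\omega_{ef})$. Hence

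$$c\le q_e\le1-c,\qquad|\partial_fq_e|\le C\omega_{ef},\qquad\sum_f\omega_{ef}\le C,\qquad\sum_f\omega_{ef}^2\le C/n.\tag{1}$$

Put $v_e=q_e(1-q_e)$. Conditioning on all other pairs gives, under $\mu$,

$$\mathbb E[(x_e-q_e)Y]=\mathbb E[v_e\,\partial_eY].\tag{2}$$

The next lemma is a form of the argument in [5].

**Lemma 4.** Let $Y=\sum_{e\in E}(x_e-q_e)b_e(x)$, where $b_e=O(1)$ does not depend on $x_e$, and suppose $\max_f|\partial_fY|=O(1)$. Then $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2|E|}$ for $|\lambda|\le1$.

*Proof.* By (2), $|\mathbb E[Ye^{\lambda Y}]|\le C|\lambda||E|\,\mathbb Ee^{\lambda Y}$. Integrate in $\lambda$. ∎

The pair $f$ flips at rate $\alpha_f(x)=|x_f-q_f(x)|$. For bounded functions $g_f(s,x)$, let $\Sigma$ be the sum of $g_f(s,G_{s-})$ over all flips $(s,f)$ in $[0,t]$. Define

$$M=\Sigma-\int_0^t\sum_f\alpha_fg_f\,ds,\qquad V=\int_0^t\sum_f\alpha_fg_f^2\,ds,$$

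with the integrands evaluated at $G_s$. We call $M$ a *compensated sum* and $V$ its *variance*.

**Lemma 5.** Suppose $|\lambda g_f|\le\eta\le1$.

(i) We have $\mathbb E[\exp(\lambda M-(1+\eta)\lambda^2V/2)\mid G_0]\le1$. Here $g$ may depend on $G_0$.

(ii) If $g$ is deterministic and $g_f(s,x^f)=-g_f(s,x)$, then

$$\mathbb Ee^{\lambda\Sigma}\le\exp\Big(\lambda^2\int_0^t\sum_f\|g_f(s,\cdot)\|_\infty^2\,ds\Big).$$

*Proof.* Part (i) follows from the exponential martingale of a jump process, since $e^z-1-z\le(1+\eta)z^2/2$ for $|z|\le\eta$.

For (ii) we use time reversal, as in [16]. Along the reversed path, the flip sum of $g_f(t-s,\cdot)$ equals $-\Sigma$, and its compensator is unchanged. Thus $\Sigma=(M-\hat M)/2$, where $\hat M$ is a compensated sum for the reversed chain. Apply Cauchy–Schwarz and (i). ∎

### A.2 Proof of Theorem 1

By monotonicity, take $t=t_*-\varepsilon$. Put $\rho=e^{-t}$, so that $n\rho^2=4e^{2\varepsilon}\log n$. Residuals commute with relabeling, so we may take $\pi$ to be the identity.

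**Step 1: decomposition.** Let $h_e=(x_e-q_e)b(q_e)$, where $b$ is smooth on $(0,1)$. Then $\alpha_e(x)(h_e(x^e)-h_e(x))=-h_e(x)$. Following $e^{-(t-s)}h_e(G_s)$ along the path gives

$$h_e(G_t)=e^{-t}h_e(G_0)+W_e+\Xi_e.\tag{3}$$

Here $W_e$ is the compensated sum of the jumps caused by flips of $e$, and $\Xi_e$ is the uncompensated sum of the jumps caused by other pairs. By (1) and Lemma 5(ii),

$$\mathbb Ee^{\lambda\Xi_e}\le e^{C\lambda^2/n}\qquad(|\lambda|\le cn).\tag{4}$$

Both statements hold at every time. With $h=R$, $A=R(G_0)$ and $B=R(G_t)$, we obtain $B=\rho A+W+\Xi$.

For $\sigma\ne\mathrm{id}$, let $S$ be its set of moved vertices and $E$ the set of pairs meeting $S$. Put $k=|S|$, $m=|E|\ge k(n-1)/2$ and $A^\sigma_e=A_{\sigma e}$. At most $n^k$ permutations move $k$ vertices. For a small fixed $\delta>0$, we show that w.h.p.

$$\langle A^\sigma-A,B\rangle<-\delta\rho m\quad\text{for all }\sigma\ne\mathrm{id}.\tag{5}$$

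**Step 2: the interaction term.** View $A$ and $\Xi$ as symmetric matrices with zero diagonal. We claim that w.h.p. every entry of $A\Xi$ is $O(n^{1/3})$.

Split $\Xi=\Xi'+\Xi''$ according to whether a flip occurs before or after $t/2$. Since $e^{-t/2}=n^{-1/4+o(1)}$, Lemma 5(ii) gives, w.h.p.,

$$\max_e|\Xi'_e|\le n^{-3/4+o(1)},\qquad\max_e|\Xi''_e|\le C\sqrt{\log n/n}.$$

Applying (3) backwards from time $t/2$ gives $A=e^{-t/2}R(G_{t/2})+\hat W+\hat\Xi$. The entries of $A\Xi'$ and $(A-\hat W)\Xi''$ are therefore at most $n^{1/4+o(1)}$ in absolute value, w.h.p.

Now condition on the path from time $t/2$ onwards. Each entry of $\hat W\Xi''$ is then a compensated sum for the reversed chain, with jumps $o(1)$ and variance $O(\log n)$. By Lemma 5(i), all these entries are $O(\log n)$ w.h.p. This proves the claim.

Also $\mathbb E|\Xi|^2\le Cn$ by (4). Separate the pairs inside $S$ and apply Cauchy–Schwarz to them. W.h.p., uniformly in $\sigma$,

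$$\langle A^\sigma-A,\Xi\rangle=\sum_{u\in S}\big[(A\Xi)_{\sigma u,u}-(A\Xi)_{uu}\big]+O(k|\Xi|)=o(\rho m).\tag{6}$$

**Step 3: signal and variance.** W.h.p., for all $\sigma\ne\mathrm{id}$,

$$\Big|\sum_{e\in E}A_e^2-m\Big|\le\delta m,\qquad\Big|\sum_{e\in E}A_eA^\sigma_e\Big|\le\delta m.\tag{7}$$

Lemma 4 applies to the first sum because $R_e^2-1=(x_e-q_e)(1-2q_e)/v_e$. For the second sum, discard the at most $k/2$ pairs of $E$ fixed by $\sigma$, and evaluate $R_{\sigma e}$ at $x_e=0$. This changes the sum by $o(m)$, and Lemma 4 applies by (1). Each failure probability is at most $2e^{-cm}$, so a union bound gives (7).

Let $w$ be $A^\sigma1_E$, $-A1_E$ or $A^\sigma-A$, and let $\kappa=1,1,2$ respectively. By (7), $|w|^2\le(\kappa+4\delta)m$. Put $h_e=R_e^2-1$. Since $\alpha_e/v_e=2+h_e$, the variance of $\langle w,W\rangle$ satisfies

$$V(w)\le|w|^2+\int_0^te^{-2(t-s)}\sum_ew_e^2h_e(G_s)\,ds.$$

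Insert (3) for $h(G_s)$. The initial term contributes $O(\rho m)$. Jensen's inequality passes exponential moment bounds to time averages. So by (4), the interaction term contributes $o(m)$ uniformly in $\sigma$, w.h.p. Likewise, by Lemma 5(i), the compensated term exceeds $\delta m$ with probability at most $e^{-cm}$.

There is therefore an event $\mathcal E$ of probability $1-o(1)$ on which (6), (7) and $V(w)\le(\kappa+6\delta)m$ hold for all $\sigma$. For fixed $a>0$, Lemma 5(i) with $\lambda=a\rho/(\kappa+6\delta)$ gives

$$\mathbb P\big(\langle w,W\rangle\ge a\rho m,\ \mathcal E\big)\le\exp\Big(-(1-o(1))\frac{a^2\rho^2m}{2\kappa+12\delta}\Big).\tag{8}$$

**Step 4: the union bound.** On $\mathcal E$, a violation of (5) forces $\langle A^\sigma-A,W\rangle\ge(1-4\delta)\rho m$. If $k\le\delta n$, then $m\ge(1-\delta)kn$, and (8) with $\kappa=2$ bounds the probability by

$$\exp\big(-(1-O(\delta))e^{2\varepsilon}k\log n\big).\tag{9}$$

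Suppose $k>\delta n$. There are at most $2^n$ choices of $E$, so by (8), w.h.p. $\langle-A1_E,W\rangle\le\delta\rho m$ for all of them. A violation then forces $\langle A^\sigma1_E,W\rangle\ge(1-5\delta)\rho m$. Now (8) with $\kappa=1$ again gives (9).

For small $\delta$, the bound (9) times $n^k$ sums to $o(1)$. This proves (5). ∎

### A.3 Proof of Lemma 1

Let $X\sim\mu$. The map $q=(q_e)_e$ is defined on all of $[0,1]^N$. Steps 1–3 prove

$$\mathbb E|q(X)-\bar q(X)\mathbf 1|^2\le Cn.\tag{10}$$

**Step 1: an approximate fixed point.** Fix $e$ and let $Y=\partial_eH(X)-\partial_eH(q(X))$. Then

$$Y=\sum_f(X_f-q_f)g_f,\qquad g_f=\int_0^1\partial_f\partial_eH\big(q+s(X-q)\big)\,ds.$$

We have $|Y|\le C$, $|\partial_fY|\le C/n$ and $|g_f|\le C\omega_{ef}$. The polynomial $\partial_f\partial_eH$ does not involve coordinate $f$, and flipping $X_f$ moves its other arguments by $O(1/n)$. Hence $|\partial_fg_f|\le C\omega_{ef}/n$. By (2),

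$$\mathbb EY^2=\sum_f\mathbb E[v_f\,\partial_f(g_fY)]\le C/n.$$

It follows that $\mathbb E|q(X)-q(q(X))|^2\le Cn$.

**Step 2: no exceptional vertices.** This is a cavity argument in the spirit of [4]. Let $r_i=|E(J_i)|$ and $\mathcal L(z)=2\sum_i\beta_iz^{r_i}+\mathsf h(z)$. The function $\mathcal L$ has finitely many maximizers, all in $(0,1)$. By [6, Theorems 3.2 and 4.1], for each $\eta'>0$, with probability $1-e^{-\Omega(n^2)}$ the graph $X$ is within cut distance $\eta'$ of a constant $p_*$ that maximizes $\mathcal L$.

We claim that for each $\eta>0$, with probability $1-e^{-\Omega(n)}$, some maximizer satisfies $\max_e|q_e(X)-p_*|\le\eta$.

Fix $u,v$. Condition on the graph induced on the other vertices, and suppose it is within cut distance $2\eta'$ of $p_*$. Let $\lambda$ be the empirical law of $(X_{uw},X_{vw})_{w\ne u,v}$, with marginal means $z_u,z_v$. By the counting lemma with vertex weights,

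$$H=\text{const}+n[g(z_u)+g(z_v)]+O(\eta'n+1),\qquad g(z)=\sum_i\beta_ip_*^{r_i}\sum_{a\in V(J_i)}(z/p_*)^{\deg a}.$$

For $y\ge0$ with $y\ne1$, the ratio $(y^d-1)/d$ increases strictly in $d$. The degrees of $J_i$ are at most $r_i$ and sum to $2r_i$. Thus $\sum_a(y^{\deg a}-1)\le2(y^{r_i}-1)$, with equality if $r_i=1$ and strict inequality otherwise. Therefore

$$(g+\mathsf h)(z)-(g+\mathsf h)(p_*)\le\mathcal L(z)-\mathcal L(p_*)\le0.$$

For $z\ne p_*$, the first inequality is strict if some $\beta_i$ with $r_i\ge2$ is positive. If there is no such $\beta_i$, the second is strict by concavity.

So $\mathsf S(\lambda)+g(z_u)+g(z_v)$ is uniquely maximized at $\operatorname{Bern}(p_*)^{\otimes2}$. There are $e^{n\mathsf S(\lambda)+O(\log n)}$ pairs of rows with empirical law $\lambda$. If $\eta'$ is small enough, then $\lambda$ lies in any prescribed neighborhood of this maximizer with probability $1-e^{-\Omega(n)}$. By the counting lemma, $\partial_{uv}H$ is then close to $2\sum_i\beta_ir_ip_*^{r_i-1}=\operatorname{logit}p_*$. A union bound over $u,v$ and $p_*$ proves the claim.

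**Step 3: contraction.** The Jacobian of $q$ at $p_*\mathbf 1$ is a nonnegative combination of the adjacency matrices of the line graph of the complete graph and of its complement. Its row sums are

$$2p_*(1-p_*)\sum_i\beta_ir_i(r_i-1)p_*^{r_i-2}+O(1/n)\le1+O(1/n),$$

because $\mathcal L''(p_*)\le0$. The line graph has degree $2(n-2)$ and other eigenvalues $n-4$ and $-2$. Its complement has degree $\binom{n-2}2$ and other eigenvalues $3-n$ and $1$. Hence the Jacobian has norm at most $\frac12+o(1)$ on $\mathbf 1^\perp$, even at a critical point.

Moving each argument by at most $\eta$ changes entry $(e,f)$ of the Jacobian by $O(\eta\omega_{ef})$. For small $\eta$, on the event of Step 2,

$$|q(q(X))-q(\bar q\mathbf 1)|\le\tfrac34|q(X)-\bar q\mathbf 1|.$$

The vector $q(\bar q\mathbf 1)$ is constant, and $\bar q\mathbf 1$ is the constant vector closest to $q(X)$. Thus $|q(X)-\bar q\mathbf 1|\le4|q(X)-q(q(X))|$, and (10) follows from Step 1.

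**Step 4: relative entropy.** Since $|\partial_f\bar q|\le C/N$, Lemma 5(ii) gives $\mathbb E(\bar q(G_s)-\bar q(G_0))^2\le Cs/N$. Together with (10), this yields

$$\mathbb E\sum_e(q_e(G_s)-p)^2\le Cn\qquad(0\le s\le\log n).\tag{11}$$

First consider $X=G_0$. By Lemma 4, $\mathbb E|\sum_e(X_e-q_e)|\le Cn$. By (11), then,

$$\mathbb E\sum_e\big[-X_e\log p-(1-X_e)\log(1-p)\big]\le\sum_e\mathbb E\,\mathsf h(q_e)+Cn.$$

On the other hand, $\mathsf S(X\mid p)\ge\mathsf S(X)-\log(n+1)$ and $\mathsf S(X)\ge\sum_e\mathbb E\,\mathsf h(q_e)$. So $(p,G_0)$ contributes $O(n)$ to the relative entropy.

For $G_t$ we use Yau's method [24]. Given $G_0$, let $\mu_s$ be the law of $G_s$. Let $\nu_s$ be the product law obtained by running the chain from $G_0$ with $p$ in place of every $q_e$, and call its flip rates $\alpha_e^0$. Put $f=\mu_s/\nu_s$, $z_e=f(x^e)/f(x)$ and $k(s)=\operatorname{KL}(\mu_s\|\nu_s)$. Then $k(0+)=0$, and the forward equations give

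$$k'(s)=\mathbb E_{\mu_s}\sum_e\big[\alpha_e\log z_e-\alpha_e^0(z_e-1)\big].$$

Since $\log z\le2(\sqrt z-1)$, each summand is at most

$$2(\alpha_e-\alpha_e^0)(\sqrt{z_e}-1)-\alpha_e^0(\sqrt{z_e}-1)^2\le C(q_e-p)^2-c(\sqrt{z_e}-1)^2.$$

Every product of Bernoulli laws satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f\le\frac12\sum_e\mathbb E(\partial_e\sqrt f)^2$. Hence

$$k'\le-ck+C\,\mathbb E_{\mu_s}\sum_e(q_e-p)^2.$$

By (11), $\mathbb Ek(t)\le Cn$. The chain rule for relative entropy completes the proof. ∎

### A.4 Proof of Theorem 2

By monotonicity, take $t=t_*+\varepsilon$. Then $\rho=e^{-t}$ satisfies $n\rho^2=4a\log n$ with $a=e^{-2\varepsilon}<1$. Fix $\delta\in(0,1)$ and put $k=\lceil\delta n\rceil$. Let $\mathcal A$ be the event that a given estimator is correct on at least $k$ vertices. We show, uniformly in the estimator and in $p$, that

$$\mathbb Q(\mathcal A\mid p)\le e^{-cn\log n}.\tag{12}$$

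This suffices, since Lemma 1 and data processing then give

$$\mathbb P(\mathcal A)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}=O(1/\log n).$$

To prove (12) we adapt the truncated second moment of [22, 23]. Fix $p$. Let $\xi_e,\xi'_e$ be the entries of the two observed graphs, standardized to mean 0 and variance 1. Given $\pi=\sigma$, their density with respect to two independent Erdős–Rényi graphs is

$$\Lambda_\sigma=\prod_e(1+\rho\,\xi_e\xi'_{\sigma e}).$$

Fix a $k$-set $S$ and constants $a<b<b'<1$. For an injection $\iota:S\to[n]$, let $\Lambda_\iota$ be the average of $\Lambda_\sigma$ over its extensions. Changing measure and summing over $\iota$ gives

$$\mathbb Q\big(\hat\pi|_S=\pi|_S,\ \Lambda_{\pi|_S}\le n^{b'k}\big)\le\frac{n^{b'k}}{n!/(n-k)!}\le e^{-cn\log n}.\tag{13}$$

To bound the upper tail of $\Lambda_{\pi|_S}$, take $\pi=\mathrm{id}$. For $T\subset[n]$, put $\Lambda(T)=\prod_{e\subset T}(1+\rho\xi_e\xi'_e)$. For fixed $\theta>0$, a Taylor expansion gives

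$$\mathbb E_{\mathbb Q}\Lambda(T)^\theta\le n^{(1+o(1))\theta(1+\theta)a|T|}.$$

Let $\mathcal E$ be the event that $\Lambda(T)\le n^{b|T|}$ whenever $|T|\ge k$. Choosing $\theta$ with $(1+\theta)a<b$ shows that $\mathbb Q(\mathcal E^c)\le e^{-cn\log n}$.

Suppose $\sigma$ has fixed set $T\supset S$. An orbit of pairs of length $j$ contributes the factor $1+\rho^{2j}$ to $\mathbb E_{\mathbb Q}\Lambda_\sigma$. At most $n/2$ orbits of length one are not contained in $T$. Hence

$$\mathbb E_{\mathbb Q}[\Lambda_\sigma1_{\mathcal E}]\le n^{b|T|}e^{n\rho^2+N\rho^4}=n^{b|T|}e^{O(\log^2n)}.$$

A uniform extension of $\mathrm{id}|_S$ has exactly $j$ further fixed points with probability at most $1/j!\le e^nn^{-j}$. Therefore $\mathbb E_{\mathbb Q}[\Lambda_{\mathrm{id}|_S}1_{\mathcal E}]\le e^{O(n)}n^{bk}$. Markov's inequality, (13) and a union bound over $S$ prove (12). ∎

### A.5 Proof of Lemma 2

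All entropies and mutual informations here are conditional on $\tau$. We first show that $X\sim\mu$ satisfies

$$\mathsf S(X)-\sum_e\mathsf S(X_e\mid X_{-e})\le Cn\log n.\tag{14}$$

Order the pairs $e=\{j,k\}$, $j<k$, first by $k$ and then by $j$. All other pairs in $\{1,\dots,j\}\cup\{k\}$ precede $e$.

The field $\partial_eH$ is a bounded linear combination of averages over tuples, of bounded length, of distinct vertices outside $e$. Estimate it by $\hat H_e$, obtained by averaging only over tuples in $\{1,\dots,j-1\}$. Take $\hat H_e=0$ if that set is too small. By exchangeability, we may regard this set as a uniform random sample. Two disjoint sampled tuples have covariance $O(1/n)$, and a fraction $O(1/j)$ of the pairs of tuples overlap. Thus $\mathbb E(\hat H_e-\partial_eH)^2\le C/j$, and

$$\mathsf S(X_e\mid\text{earlier pairs})-\mathsf S(X_e\mid X_{-e})\le\mathbb E\operatorname{KL}\big(\operatorname{Bern}(q_e)\,\|\,\operatorname{Bern}(\operatorname{expit}\hat H_e)\big)\le C/j.$$

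Summing over $j<k$ proves (14).

Now put $X=G_t$, $I(t)=I(G_0;X)$ and $\mathcal I(t)=\sum_eI(G_0;X_e\mid X_{-e})$. We have $\mathsf S(X\mid G_0)\ge\sum_e\mathsf S(X_e\mid X_{-e},G_0)$, so (14) gives $I(t)\le Cn\log n+\mathcal I(t)$. The entropy production formula for Glauber dynamics, together with $\operatorname{Cov}(f,\log f)\ge\operatorname{Ent}f$ at each pair, gives $I'(t)\le-\mathcal I(t)$.

It follows that $I(t)\le Cn\log n+Ne^{-t}$. Hence some $t\in[t_0/2,t_0]$ has $\mathcal I(t)\le Cn\log n/t_0$.

By reversibility, the law of $G_0$ given $X=x$ is $P_t(x,\cdot)$. Relative entropy dominates squared Hellinger distance, and $c\le q_e\le1-c$. Therefore $I(G_0;X_e\mid X_{-e})\ge c\,\mathbb E|\partial_e\phi_t(X)|^2$. Sum over $e$ and use exchangeability. ∎

### A.6 Proof of Lemma 3

We need two auxiliary facts. The first uses the Bochner method of [3]. A closely related two-spin computation for Ising models appears in [20].

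**Lemma 6.** Let $F$ be multilinear in $m\le n$ variables. Suppose that $|\partial_iF|\le C$, $|\partial_i\partial_jF|\le C/n$ and $\nabla^2F\preceq2I$ on $\{0,1\}^m$. For large $n$, the measure proportional to $e^F$ has Poincaré constant 1.

*Proof.* Define $q_i,v_i$ from $F$ as before. Write $f_i=\partial_if$, $f_{ij}=\partial_i\partial_jf$ and $F_{ij}=\partial_i\partial_jF$. The negative generator is $\sum_iT_i$, where $T_if=(x_i-q_i)f_i$. The Dirichlet form is $\mathcal E(f)=\sum_i\mathbb E(T_if)^2=\sum_i\mathbb Ev_if_i^2$.

For $i\ne j$, two applications of (2) give

$$\mathbb E[T_if\,T_jf]=\mathbb E\big[v_jf_{ij}\,\partial_j(v_if_i)-v_if_i\,(\partial_iq_j)\,f_j(x^i)\big].$$

We have $\partial_jv_i=O(1/n)$, $\partial_iq_j=v_jF_{ij}+O(n^{-2})$ and $f_j(x^i)=f_j\pm f_{ij}$. So the integrand is at least

$$v_iv_jf_{ij}^2-F_{ij}v_if_iv_jf_j-\frac Cn|f_{ij}|(|f_i|+|f_{ij}|)-\frac C{n^2}|f_if_j|.$$

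Since $v_iv_j\ge c$, this is at least $-F_{ij}v_if_iv_jf_j-Cn^{-2}(f_i^2+f_j^2)$. Sum over $i\ne j$, and use $\nabla^2F\preceq2I$ and $v_i\le\frac14$. We obtain

$$\mathbb E\Big(\sum_iT_if\Big)^2\ge\Big(\frac12-\frac Cn\Big)\mathcal E(f).$$

The spectral gap is thus at least $\frac14$, and $\operatorname{Var}f\le4\mathcal E(f)\le\sum_i\mathbb Ef_i^2$. ∎

**Lemma 7.** Fix $D$ and $k$. Let $A=\{y\in[0,1]^D:a\le P(y)<b\}$ have positive volume, where $P$ is a polynomial of degree at most $k$. For every integer $M\ge1$, the uniform law on $A$ is the average of $M^D$ probability measures, all but $C_{D,k}M^{D-1}$ of which have Poincaré constant 1.

*Proof.* We use three published facts.

- The volumes of the bounded fibers of a semialgebraic family form a function definable in $\mathbb R_{\mathrm{an},\exp}$ [7].
- This structure is o-minimal [10].
- In an o-minimal structure, definable maps are $C^1$ outside a closed null set. Uniformly over a definable family, sets meet lines in boundedly many intervals, and functions of one variable have boundedly many monotone pieces [9].

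Let $\Phi:(0,1)^D\to[0,1]^D$ be the Knothe–Rosenblatt map, which transports Lebesgue measure to the uniform law on $A$ by successive conditional quantiles. Set a coordinate to 0 where its conditional law is undefined. The conditional distribution functions are ratios of volumes of semialgebraic fibers. So the maps $\Phi$ form one definable family as $P,a,b$ vary.

Each coordinate of $\Phi$ has boundedly many monotone pieces on each axis-parallel line. Hence $\int\|\nabla\Phi\|\le C$. Let $Z$ be the set of points near which $\Phi$ is not $C^1$, or at which $\|\nabla\Phi\|>M$. It has volume at most $C/M$, and it belongs to a definable family with $M$ as a further parameter.

Thicken $Z$ by $1/M$ in each coordinate direction in turn. Each step adds volume at most $C/M$, by the bound on intersections with lines. So only $CM^{D-1}$ grid cubes of side $1/M$ meet $Z$. On every other grid cube $\Phi$ is $M$-Lipschitz, and the image of the uniform law has Poincaré constant at most $\pi^{-2}$. ∎

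**Proof of (a).** Write $(\nabla^2F(z)w)_k=\sum_Sz^S\langle a_{k,S},w\rangle$. Here $S$ ranges over index sets of bounded size, and $a_{k,S}$ has entries $O(n^{-1-|S|})$. By Cauchy–Schwarz, for $z\in[0,1]^m$,

$$(\nabla^2F(z))^2\preceq B:=C\sum_{k,S}n^{|S|}a_{k,S}a_{k,S}^T.\tag{15}$$

The entries of $B$ are $O(1/n)$, so its trace is bounded. Thus boundedly many eigenvalues exceed 1, and their unit eigenvectors have entries $O(n^{-1/2})$. Take these orthonormal eigenvectors, multiplied by $\|B\|^{1/4}$, as the columns of $U$. Add zero columns to reach a fixed $D$. The matrix square root is monotone, so $\nabla^2F\preceq B^{1/2}\preceq I+UU^T$.

**Proof of (b).** *Step 1: conditioning on $y$.* The law $\nu_y$ of $x$ given $y$ has Hamiltonian

$$F_y(x)=F(x)-\tfrac12|U^Tx-y|^2.$$

Replacing $x_i^2$ by $x_i$ changes its Hessian by a diagonal matrix with entries $O(1/n)$. For $|y|=O(\sqrt n)$, Lemma 6 therefore gives $\nu_y$ Poincaré constant 1. In particular $\operatorname{Cov}_y(x)\preceq I$, and for every $f$,

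$$|\nabla_y\mathbb E_yf|^2=|\operatorname{Cov}_y(f,U^Tx)|^2\le C\operatorname{Var}_yf\le C\sum_i\mathbb E_y(\partial_if)^2.\tag{16}$$

Suppose a law $\lambda$ on $Q$ has Poincaré constant $O(\ell^2)$. By (16) and the law of total variance, so does $\int\nu_y\,\lambda(dy)$. It thus suffices to decompose the law of $y$ given $y\in Q$.

*Step 2: the density of $y$.* This density is proportional to $Z_y=\sum_xe^{F_y(x)}$. Put

$$\psi(y)=\max_{z\in[0,1]^m}\Big[F_y(z)+\sum_i\mathsf h(z_i)\Big].$$

We claim that $\log Z_y=\psi(y)+O(1)$. The objective has Hessian at most $-2I$. Its unique maximizer $z=z(y)$ solves $\operatorname{logit}z=\nabla F_y(z)$, and so lies in $[c,1-c]^m$. Let $\xi$ be the product law with mean $z$, and put

$$r(x)=F_y(x)-F_y(z)-\nabla F_y(z)\cdot(x-z).$$

Then $Z_y=e^{\psi(y)}\mathbb E_\xi e^r$. Since $F$ is multilinear, $\mathbb E_\xi r=O(1)$.

For $\theta\in[0,1]$, Lemma 6 also applies to $\xi_\theta\propto e^{\theta r}\xi$. Let $a_\theta$ be its mean. By (15),

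$$\sum_i(\partial_ir)^2\le C+(x-z)^TB'(x-z)$$

for a fixed positive semidefinite $B'$ of bounded trace. Hence $\operatorname{Var}_\theta r\le C(1+|a_\theta-z|^2)$. Also

$$\Big|\frac{da_\theta}{d\theta}\Big|=|\operatorname{Cov}_\theta(x,r)|\le\sqrt{\operatorname{Var}_\theta r},\qquad a_0=z.$$

Grönwall's inequality gives $\operatorname{Var}_\theta r\le C$ on $[0,1]$. This variance is the second derivative of $\log\mathbb E_\xi e^{\theta r}$, which proves the claim.

*Step 3: smoothness.* Put $y=\sqrt n\,\bar y$. The equation for $z$ is

$$\operatorname{logit}z-\nabla F(z)+UU^Tz=\sqrt n\,U\bar y.$$

Both sides have bounded derivatives of each fixed order, as maps in the supremum norm. The Jacobian of the left side is at least $2I$. It is the sum of a diagonal matrix with entries at least 4 and a matrix $E$ with entries $O(1/n)$.

If this Jacobian maps $w$ to $b$, then $|w|\le\sqrt n\|b\|_\infty$. Hence $\|Ew\|_\infty\le C\|b\|_\infty$, and so $\|w\|_\infty\le C\|b\|_\infty$. Repeated implicit differentiation now bounds every derivative of $z$ in $\bar y$, in supremum norm.

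Since $\nabla\psi=U^Tz-y$, the derivatives of $\psi$ of order $j\ge1$ are $O(n^{1-j/2})$. Fix $k\ge1/\gamma$, and let $P$ be the Taylor polynomial of $\psi$ of degree $k$ at the center of $Q$. On $Q$ we have $|\psi-P|\le Cn^{1-\gamma(k+1)}\le C$.

*Step 4: decomposition.* Let

$$A_j=\{y\in Q:j\le\max_QP-P(y)<j+1\}.$$

The function $\psi$ is $C\sqrt n$-Lipschitz, so $\int_Qe^{P-\max_QP}\ge cn^{-D/2}$. Also $\operatorname{vol}Q\le n^{D/2}$. The sets with $j>(D+1)\log n$ therefore carry conditional mass $O(1/n)$.

On each remaining $A_j$ of positive volume, the density of $y$ is uniform up to a constant factor. Apply Lemma 7 with $M=\lceil\log n\rceil$, rescale by $\ell$, and reweight the pieces by this density. A bounded reweighting changes masses and Poincaré constants by bounded factors. The exceptional pieces have total mass $O(1/\log n)$. This proves (b).

**Proof of (c).** Under $\nu_y\otimes\nu_{y'}$, the Poincaré inequality gives $\operatorname{Var}(e^{\lambda A/2})\le C\lambda^2n^{-1}\mathbb Ee^{\lambda A}$ for $|\lambda|\le n$. So for $|\lambda|\le c\sqrt n$,

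$$\mathbb Ee^{\lambda A}\le(1-C\lambda^2/n)^{-1}(\mathbb Ee^{\lambda A/2})^2.$$

Iterating gives $\mathbb Ee^{\lambda(A-\mathbb EA)}\le C$. Thus $A$ is within $n^{-\gamma}$ of its conditional mean, except with probability $e^{-cn^{1/4}}$. By (16), that mean varies by $O(\ell/\sqrt n)=O(n^{-\gamma})$ over $Q\times Q$. ∎

### A.7 Proof of Theorem 3

Fix a set $S$ of $\lfloor\sqrt n\rfloor$ vertices. We show that every estimator is correct on $o(|S|)$ of them in expectation, uniformly in $S$. Averaging over $S$ and using monotonicity then proves the theorem.

**Step 1: forming groups.** For $u\in S$, let $F^\circ_u$ be the part of $H$ coming from injections whose image meets $S$ exactly in $u$. It is a dense polynomial in $(x_{uw})_{w\notin S}$. It is determined by $\tau(u)$ and by the graph and communities outside $S$. Choose a matrix $U$ for it by Lemma 3(a), as a function of these data. The number $D$ depends only on the model. Put

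$$\gamma=\frac1{4D},\qquad\ell=n^{1/2-\gamma},\qquad s=\lceil\log^{D+2}n\rceil.$$

Take $t$ from Lemma 2 with $t_0=n^{1-\gamma}$, and write $X=G_t$.

For $u\in S$, let $y_u=U^T(X_{uw})_{w\notin S}+\zeta_u$, with independent standard Gaussian vectors $\zeta_u$. W.h.p. all $y_u$ lie in a fixed cube of side $O(\sqrt n)$. Tile it by $O(n^{1/4})$ cubes of side $\ell$. The *address* of $u$ consists of its community and the cube containing $y_u$, if there is one.

By a fixed rule, divide the vertices at each address into groups of size $s$, leaving fewer than $s$ over. The expected number of vertices of $S$ in no group is $o(|S|)$.

**Step 2: the rows in a group are nearly independent.** Fix an $s$-set $T\subset S$. Let $\mathcal F_T$ be generated by $\tau$, all addresses, and the graph induced outside $T$. The event that $T$ is a group belongs to $\mathcal F_T$. Condition on $\mathcal F_T$ and on this event, and let $Q$ be the group's cube.

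Write $x_u=(X_{uw})_{w\notin T}$ for $u\in T$. Sorting injections by the size of their intersection with $T$ gives

$$H=\text{const}+\sum_{u\in T}F(x_u)+\sum_{\{u,v\}\subset T}\big[A(x_u,x_v)+X_{uv}B(x_u,x_v)\big]+O(s^3/n).$$

Here $F$ is dense. The functions $A,B$ are bounded and change by $O(1/n)$ when one coordinate is flipped.

The Hessian of $F-F^\circ_u$ has entries $O(1/n)$ in rows or columns indexed by $S$, and $O(|S|/n^2)$ elsewhere. Its norm is therefore $o(1)$. So Lemma 3(b) and (c) apply to $F$, with $U$ padded by zero rows. Let $a,b$ be the bounded numbers that part (c) gives for $A,B$.

Let $\mathbb P_T$ be the conditional law of $X$. Under $\mathbb Q_T$, let the rows $x_u$ be i.i.d. with law $\nu_Q$, and let the pairs inside $T$ be independent $\operatorname{Bern}(\operatorname{expit}b)$ variables. Addresses outside $T$ do not involve any pair meeting $T$. Hence

$$\frac{d\mathbb P_T}{d\mathbb Q_T}\propto\exp\Big(\sum_{\{u,v\}\subset T}\big[(A-a)+X_{uv}(B-b)\big]+O(s^3/n)\Big).$$

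The exponent is always $O(s^2)$. It is $o(1)$ outside an event of $\mathbb Q_T$-probability $e^{-cn^{1/4}}$. Put $\mathcal D_T=\sum_{u\in T}\mathcal D_u\le2ns$. It follows that

$$\|\mathbb P_T-\mathbb Q_T\|_{TV}=o(1),\qquad\mathbb E_{\mathbb Q_T}\mathcal D_T\le2\,\mathbb E[\mathcal D_T\mid\mathcal F_T]+n^{-2}.\tag{17}$$

**Step 3: the initial graph says little about these rows.** Given $X$ and $\mathcal F_T$, the graph $G_0$ has law $P_t(X,\cdot)$. Attach $G_0$ to $X$ by the same kernel under $\mathbb Q_T$.

Under $\mathbb Q_T$, generate each row by first drawing its component $j_u\in\{0,\dots,L\}$ in Lemma 3(b). Let $\mathcal G$ record these indices and the rows with $j_u=0$. Given $\mathcal G$, the remaining rows and the internal pairs are independent. By tensorization, their joint law has Poincaré constant $O(\ell^2)$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G$, and draw $G_0'\sim P_t(X',\cdot)$. The total variation distance between the laws of $(G_0,X)$ and $(G_0',X)$ is at most

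$$\mathbb E_{\mathbb Q_T}|\phi_t(X)-\phi_t(X')|\le C\ell\sqrt{\mathbb E_{\mathbb Q_T}\mathcal D_T}.\tag{18}$$

Here we applied the Poincaré inequality to each coordinate of $\phi_t$.

**Step 4: symmetry.** Define

$$g_{uv}(z,x)=\mathbb P\big(\hat\pi(z,\pi x)(u)=\pi(v)\big),$$

where the probability is over $\pi$ and the estimator's randomness. Then $\sum_vg_{uv}=1$. Since $\pi$ is uniform, exchanging $u$ and $v$ in $x$ turns $g_{uu}$ into $g_{uv}$.

Given $\mathcal G$, the graph $X$ is independent of $G_0'$. Its law is invariant under exchanging two vertices of $T$ with the same nonzero index. So if $u$ belongs to a class of $r$ such vertices, then $\mathbb E[g_{uu}(G_0',X)\mid\mathcal G]\le1/r$. Therefore

$$\mathbb E_{\mathbb Q_T}\sum_{u\in T}g_{uu}(G_0',X)\le L+w_0s=o(s).$$

Combine this with (17), (18) and the inequality $\sqrt z\le1/\log n+z\log n$. Under the true law, the expected number of correct matches in $T$, given $\mathcal F_T$, is at most

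$$o(s)+Cs\ell^2\log n\ \mathbb E[\mathcal D_T\mid\mathcal F_T].$$

All error terms are uniform. Multiply by the indicator that $T$ is a group, take expectations and sum over $T$. The groups are disjoint. By Lemma 2, the expected number of correct matches in $S$ is at most

$$o(|S|)+C|S|\,\frac{s\ell^2\log^2n}{n^{1-\gamma}}=o(|S|).\qquad∎$$

### A.8 Proof of Theorem 4

Choose integers $k\ge2/\varepsilon$ and $D>8/\varepsilon$. Take $K=2D+1$ communities of size $m=n/K$, indexed modulo $K$. For $1\le j\le D$, let $d_{u,j}$ be the number of neighbors of $u$ in community $\tau(u)+j$. Distinct indices $(u,j)$ count disjoint sets of pairs.

The binary entropy has the expansion

$$\mathsf h(z)=\log2-\sum_{i\ge1}\frac{(2z-1)^{2i}}{2i(2i-1)}.$$

Let $g(z)=\sum_rb_rz^r$ be the sum of the first $k-1$ terms of the series, taken with positive sign. Define

$$H=\sum_{u,j}\ \sum_{r\ge1}b_r\,m^{1-r}\,d_{u,j}(d_{u,j}-1)\cdots(d_{u,j}-r+1).$$

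This is an ERGM whose patterns are stars. Given $\tau$, the variables $d_{u,j}$ are i.i.d., and

$$\mathbb P(d_{u,j}=d)\propto\binom md e^{mg(d/m)+O(1)}.$$

On $[0,1]$, the function $\log2-\mathsf h(z)-g(z)$ is comparable to $(z-\frac12)^{2k}$. By Stirling's formula, the values of $d$ within $m^{1-1/(2k)}$ of $m/2$ all have probability comparable to the largest one. Hence every value has probability at most $Cn^{-1+1/(2k)}$.

Put $\Delta=n^{1-\varepsilon/2}\log n$. For $t\le n^{1-\varepsilon}$ and $|\lambda|\le1$, Lemma 5(ii) gives

$$\mathbb E\exp\big(\lambda[d_{u,j}(G_t)-d_{u,j}(G_0)]\big)\le\exp(\lambda^2n^{2-\varepsilon}).$$

So w.h.p. no $d_{u,j}$ changes by more than $\Delta$ between the two snapshots.

The probability that some two vertices have initial vectors $(d_{u,j})_{j\le D}$ within $2\Delta$ in supremum norm is at most

$$n^2\big(C\Delta\,n^{-1+1/(2k)}\big)^D\le n^{2-\varepsilon D/4+o(1)}=o(1).$$

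Matching each vertex to the nearest degree vector in the second snapshot therefore recovers $\pi$ w.h.p. ∎
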